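# An Exactly Distribution-Free and Fully Efficient Test of Symmetry around an Unknown Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized p-value is constructed for the hypothesis of symmetry around an unspecified point. It is exactly uniform for every sample size and every symmetric distribution. Against every alternative, it attains the best trade-off between the two error exponents that is available to any test. It is therefore optimal in the Bahadur, Chernoff and Hodges–Lehmann senses at once. It can also be made Pitman optimal along any one regular family. A second, simpler p-value is exactly uniform, unbiased and Bahadur optimal.

**Keywords:** similar test; unknown center of symmetry; exact Bahadur slope; error exponents

## 1 Introduction

When the center of symmetry is known, the signs of the centered observations behave like fair coins. This makes the sign test, the Wilcoxon test and their relatives distribution-free, and it underlies the theory of their exact efficiencies [15].

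When the center is unknown, the usual procedures give up this property. Some minimize a distance over all possible centers and are conservative [19]. Others are distribution-free only in the limit [4, 7, 12, 18]. The locally optimal tests of [2, 3] also have only an asymptotic level.

Milošević and Obradović [14] compared many tests, most of them centered at a trimmed mean. None is distribution-free, so they computed approximate Bahadur slopes at selected null distributions. The ranking changed with the null distribution and with the alternative, and no test was best overall.

This leaves two questions. Is there a best test? How much efficiency must be given up to make it distribution-free? We show that, for the large-deviation criteria, one test is best against all alternatives, and that exact distribution-freeness costs nothing.

Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample from $G$. We test $H_0:G\in\mathcal S$, where $\mathcal S$ is the set of all laws on $\mathbb R$ that are symmetric around some point. Write $D$ for the Kullback–Leibler divergence, and put

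$$K(G)=\inf_{F\in\mathcal S}D(G|F),\qquad B(a,G)=\inf\{D(Q|G):K(Q)\le a\}.$$

No test has exact Bahadur slope above $2K(G)$ [1, 16]. For $0<a<\log 2$, no test of level $e^{-na}$ has type II error exponent above $B(a,G)$, a bound of Hoeffding's type [10]. We construct a p-value $p_n$ with the following properties.

- It is exactly uniform for every $n$ and every $F\in\mathcal S$ (Theorem 3.5).
- It attains both bounds for every $G$ and every such $a$, and it attains $B(0,G)$ at fixed levels. No density, smoothness or moment condition is needed (Theorem 4.5).
- It attains the local power bound along a regular family chosen in advance (Theorem 5.1).

A simpler p-value $p_n^\circ$ is exactly uniform, unbiased at every level, and Bahadur optimal (Theorems 3.2 and 4.6). Both statistics are randomized. This is unavoidable for exact uniformity, since $\mathcal S$ contains discrete laws.

Conservative tests that attain such bounds can be obtained by familiar methods [10, 21]; see [5] for a recent general theory. The difficulty here is the equality constraint under every null law. The closest result we know is that of He and Cheng [8], who answered a question from [22]. They showed that exactness and pivotality do not reduce the optimal growth rate of an e-value, for finitely many null laws and one specified alternative. Ramdas [17] treats the two-sample problem, where permutations provide exact tests. He obtains Bahadur optimality in general, and the other efficiencies on finite alphabets.

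Three known ideas enter our construction. The orientation of a group of observations is a fair sign whatever the center is, as in the triples test [4, 18]. An unbiased estimator of zero remains one after multiplication by a function of the other observations, as in [11]. The functional $K$ must be smoothed before it is applied to an empirical law, as in [21]. The main new step is to combine such estimators of zero into a *nonnegative* density without losing any exponent.

## 2 Test statistics

Let $H_a$ be the empirical law of a finite sample $a$, and let $\|\cdot\|$ be the Kolmogorov distance. The reflection of a law $P$ around $\mu$ is denoted by $P^\mu$. The Jensen–Shannon divergence is

$$J(P,Q)=\tfrac12D\big(P\,\big|\,\tfrac{P+Q}2\big)+\tfrac12D\big(Q\,\big|\,\tfrac{P+Q}2\big)\le\log2 .$$

Both $D$ and $J$ are jointly convex and jointly weakly lower semicontinuous, and they do not increase under Markov kernels. For every $F$,

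$$\tfrac12D(P|F)+\tfrac12D(Q|F)=J(P,Q)+D\big(\tfrac{P+Q}2\,\big|\,F\big).\tag{1}$$

Taking $Q=P^\mu$ and $F=F^\mu$ gives $K(P)=\inf_\mu J(P,P^\mu)\le\log 2$.

Given $\delta\in(0,1]$, we call two samples $a,b$ *alike* if $H_a$ is within $\delta$ of a shift of $H_b$. We call them *opposite* if $H_a$ is within $\delta$ of a reflection of $H_b$. Shifting either sample preserves these relations, and reflecting one sample interchanges them. Put

$$\sigma(a,b)=I\{a,b\text{ alike}\}-I\{a,b\text{ opposite}\}.$$

Let $k=\lfloor\sqrt n\rfloor$ and $N=\lfloor(n-k)/2\rfloor$. Split $x\in\mathbb R^n$ as $(x',x'',y)$. The *halves* $x',x''$ have length $N$, and the *pilot* $y$ has length $k$ or $k+1$. Define

$$Z(x)=\sigma(x',y)\,\sigma(x'',y).$$

Throughout, $\omega$ is a uniform random permutation of the coordinates, and $u_\beta$ is the uniform density on $(0,\beta]$. Each p-value is specified by its conditional density on $(0,1]$ given $X=x$. Section 3 shows that the formulas do define densities.

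### 2.1 The unbiased statistic

For $n\ge3$, take $\delta=n^{-1/5}$ and set

$$\kappa(y)=\inf\{K(Q):\|Q-H_y\|\le2\delta\},\qquad \beta(y)=\min\{1,\;n^{3+2/\delta}e^{-2N\kappa(y)}\}.$$

The statistic $p_n^\circ$ has conditional density $E_\omega r^\circ(\omega x)$, where

$$r^\circ(x)=1+(1-1/n)\,Z(x)\,(u_{\beta(y)}-1).$$

### 2.2 The efficient statistic

Here $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant. Let $M$ be the largest integer with $8^{M^5}\le\log n$, and put

$$\delta=2^{-M^5},\qquad \tau=M^{-3},\qquad \rho(t)=\tau\log(1+t/\delta).$$

Thus $M\to\infty$ and $\delta^{-3}\le\log n$. This value of $\delta$ is used in everything that concerns $p_n$.

**Strength of evidence.** Define a smoothed version of $MK$ by

$$L(P)=\inf_Q\{MK(Q)+\rho(\|P-Q\|)\}.$$

Divide the first $k^2$ coordinates of $x$ into $k$ consecutive *blocks* of length $k$. Let $\lambda=L(H_x)$ and $\lambda_0=L(H_y)$. For $1\le j\le k$, let $\lambda_j$ be the value of $L$ at the empirical law of $x$ with block $j$ deleted. These quantities, like $\kappa$, are infima of Borel functions over a Polish space, so they are universally measurable.

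**Block orientations.** Let $\varepsilon$ be uniform on $\{-1,1\}^k$, and obtain $\varepsilon x$ by multiplying block $j$ by $\varepsilon_j$. Let $m(x)$ be the largest number of disjoint pairs of opposite blocks, and let $\bar m(x)=E_\varepsilon m(\varepsilon x)$. Put

$$g(x)=\min\Big\{1,\Big(2+\frac Mk\big(m(x)-\bar m(x)\big)\Big)_+\Big\},\qquad \chi(x)=\frac{g(x)}{E_\varepsilon g(\varepsilon x)}.$$

Reflecting one block changes $m$ by at most one. The bounded differences inequality [13] therefore gives $P_\varepsilon\{m(\varepsilon x)<\bar m-k/M\}\le e^{-2k/M^2}$. Hence

$$E_\varepsilon\chi(\varepsilon x)=1,\qquad 0\le\chi\le1+1/n.\tag{2}$$

Let $\chi_j$ be the average of $\chi$ over the sign changes of blocks $j+1,\dots,k$, and put $\psi_j=\chi_{j-1}-\chi_j$. Then $\psi_j$ is half the change in $\chi_j$ caused by reflecting block $j$. Consequently $\psi_j$ changes sign when block $j$ is reflected around any point, and $|\psi_j|\le M/k$. Thus

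$$\sum_{j=1}^k\psi_j=1-\chi,\qquad \sum_{j=1}^k|\psi_j|\le M.\tag{3}$$

**A local component.** Let $T_k:\mathbb R^k\to\mathbb R$ be any shift-invariant odd statistic. Its choice matters only in Section 5, and $T_k=0$ is allowed. Let $V(x)$ be the sum of its values on the blocks. When $\chi(x)>0$, let $\pi=\pi(x)$ be the uniform density on $(t^-,t^+]$, where

$$t^-=E_\varepsilon\big[\chi(\varepsilon x)I\{V(\varepsilon x)>V(x)\}\big],\qquad t^+=E_\varepsilon\big[\chi(\varepsilon x)I\{V(\varepsilon x)\ge V(x)\}\big].$$

When $\chi(x)=0$, put $\chi\pi=0$.

**The density.** For integer $l$ and real $s$, let $\beta_l=\min\{1,e^{-n(l-7)/M}\}$ and define the probability densities

$$e_l=u_{\beta_l},\qquad w_s=\sum_l(1-|s-l|)_+\,e_l,\qquad v_s=\frac1{10}\sum_{s-5<l\le s+5}e_l .$$

The statistic $p_n$ has conditional density $q_x=E_\omega r(\omega x)$, where

$$r=\chi\Big\{\Big(1-\frac2M\Big)\pi+\frac2M\Big\}+\sum_{j=1}^k\psi_j\,w_{\lambda_j}+\frac ZM\,\big(v_{\lambda_0}-w_{\lambda_0}\big).\tag{4}$$

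For $n<n_0$ we take $r=\pi$, computed with $\chi\equiv1$.

To interpret (4), suppose that every $\lambda_j$ equalled $\lambda$. The first two terms would then give weight $\chi$ to a sign-change p-value, and weight $1-\chi$ to a number of about $e^{-nK(G)}$. Deleting block $j$ makes the null distribution exact, but it can make the sum negative. The third term repairs this.

## 3 Null distributions

We use the following observation repeatedly.

**Reflection principle.** Suppose that a bounded function changes sign whenever a fixed group of its arguments is reflected around any point. Then its expectation is zero under every $F\in\mathcal S$. Indeed, reflecting that group around the center of $F$ preserves the law of the sample.

In the next lemma, $x$ is fixed, $\delta\in(0,1]$ is arbitrary, and $Z$ is evaluated at $\omega x$.

**Lemma 3.1.** *Condition on the indices that form the pilot $y$, and let $W$ be the empirical law of the other $2N$ points. Let $\zeta\in\{-1,1\}$, and suppose that $Z=\zeta$ is possible. Then there are laws $P,Q,H',H''$ such that*

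$$\frac{P+Q}2=W,\qquad \|P-H'\|\le2\delta,\qquad\|Q-H''\|\le2\delta,$$

$$P_\omega\{Z=\zeta\mid\text{pilot}\}\le n^{2+2/\delta}e^{-2NJ(P,Q)}.$$

*Here $H'$ is a shift or a reflection of $H_y$. The law $H''$ is a shift of $H'$ if $\zeta=1$, and a reflection of $H'$ if $\zeta=-1$.*

**Proof.** Order the remaining points as $z_1\le\dots\le z_{2N}$. The first half corresponds to a uniform $N$-element subset of the indices.

Cut the indices into consecutive runs of length $\lceil\delta N\rceil$, the last possibly shorter. Classify the subsets that give $Z=\zeta$ by their numbers of elements in each run. There are at most $n^{1+2/\delta}$ classes. Two subsets in one class have empirical laws within $\delta$ of each other, and so do their complements.

Let $\mathcal C$ be a largest class, and let $c_i$ be the proportion of its members that contain $i$. Let $P$ and $Q$ give the masses $c_i/N$ and $(1-c_i)/N$, respectively, to the points $z_i$. These are the averages over $\mathcal C$ of the empirical laws of the two halves. Any one member of $\mathcal C$ supplies $H'$ and $H''$, by the definition of $Z$.

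Let $\eta$ be the binary entropy function. Subadditivity of entropy gives $\log|\mathcal C|\le\sum_i\eta(c_i)$. The Jensen–Shannon divergence of the vectors $(c_i/N)$ and $((1-c_i)/N)$ equals $\log2-\sum_i\eta(c_i)/(2N)$, and it is at least $J(P,Q)$. Therefore $|\mathcal C|\le4^Ne^{-2NJ(P,Q)}$. The bound $\binom{2N}N\ge4^N/n$ finishes the proof. $\square$

**Theorem 3.2.** *For every $n\ge3$, the statistic $p_n^\circ$ is well defined. For every law $G$ and every $\alpha\in(0,1)$,*

$$P_G\{p_n^\circ\le\alpha\}\ge\alpha,$$

*with equality when $G\in\mathcal S$.*

**Proof.** Apply Lemma 3.1 with $\zeta=-1$, and write $H''=(H')^\mu$. The law $R=(P+Q^\mu)/2$ is within $2\delta$ of $H'$. Since $K$ is invariant under shifts and reflections, convexity gives

$$\kappa(y)\le K(R)\le J(R,R^\mu)\le\tfrac12J(P,Q)+\tfrac12J(Q^\mu,P^\mu)=J(P,Q).$$

Hence $P_\omega\{Z=-1\mid\text{pilot}\}\le\beta(y)/n$ whenever $\beta(y)<1$. Pointwise,

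$$Z\,(u_\beta-1)\ge-1-\beta^{-1}I\{Z=-1,\ \beta<1\}.$$

It follows that $E_\omega r^\circ\ge1-(1-1/n)(1+1/n)>0$. Its integral is one, so it is a density.

By exchangeability of the sample,

$$P_G\{p_n^\circ\le\alpha\}=\alpha+(1-1/n)\,E_G\Big[Z\,\big(\min\{1,\alpha/\beta(y)\}-\alpha\big)\Big].\tag{5}$$

The factor that multiplies $Z$ is a nonnegative function of the pilot. Given the pilot, the halves are i.i.d., so

$$E_G[Z\mid y]=\big(E_G[\sigma(X',y)\mid y]\big)^2\ge0.$$

Under $H_0$ this is zero, by the reflection principle. $\square$

The statistic $p_n$ requires two more lemmas.

**Lemma 3.3.** *The functional $L$ vanishes on $\mathcal S$ and is invariant under shifts and reflections. Moreover:*

*(a) $|L(P)-L(Q)|\le\tau\|P-Q\|/\delta$;*

*(b) $L\big(\frac{P+Q}2\big)\le L(P)$ whenever $Q$ is a shift of $P$;*

*(c) $\frac12L(P)+\frac12L(Q)\le L\big(\frac{P+Q}2\big)+MJ(P,Q)+\tau$ for all $P,Q$.*

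**Proof.** The first assertion is clear. Part (a) holds because $\rho$ is increasing and subadditive, and $\rho(t)\le\tau t/\delta$.

For (b), consider the operation of averaging a law with a fixed shift of itself. It maps $\mathcal S$ into $\mathcal S$, and it increases neither $D$ nor $\|\cdot\|$. So it increases neither $K$ nor $L$.

For (c), put $W=(P+Q)/2$ and let $W'$ be any law. Couple $Y\sim W$ and $Y'\sim W'$ through their quantile functions. For every $t$, the probability that exactly one of $Y,Y'$ exceeds $t$ is at most $\|W-W'\|$.

Let $P',Q'$ be the images of $P,Q$ under the conditional law of $Y'$ given $Y$. Then $(P'+Q')/2=W'$ and $J(P',Q')\le J(P,Q)$. Since $P,Q\le2W$, both $\|P-P'\|$ and $\|Q-Q'\|$ are at most $2\|W-W'\|$. By (1),

$$\tfrac12K(P')+\tfrac12K(Q')\le J(P,Q)+K(W').$$

Using $\rho(2t)\le\rho(t)+\tau$, we obtain

$$\tfrac12L(P)+\tfrac12L(Q)\le MJ(P,Q)+MK(W')+\rho(\|W-W'\|)+\tau .$$

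Now take the infimum over $W'$. $\square$

Since $k/n\le\delta$, part (a) gives

$$|\lambda_j-\lambda|\le\tau,\qquad 1\le j\le k.\tag{6}$$

Note that $\lambda$ is unchanged by permutations.

**Lemma 3.4.** *For $n\ge n_0$ and every $x$, the following hold for the permuted sample $\omega x$.*

*(a) If $Z\neq0$, then $\lambda\le\lambda_0+2\tau$. If $Z=-1$, then $\lambda\le2\tau$.*

*(b) $P_\omega\{Z\ne0\mid\text{pilot}\}\le e^{-n(\lambda_0-\lambda-1)/M}$.*

*(c) If $\lambda>1$, then with probability at least $1-1/n$ we have $Z=1$, $\chi=0$ and $|\lambda_0-\lambda|\le\tau$.*

**Proof.** (a) The empirical laws of the halves are within $\delta$ of laws $H',H''$ of the kind described in Lemma 3.1. So $H_x$ is within $\delta+(k+1)/n\le2\delta$ of $(H'+H'')/2$. If $Z=-1$, this mixture is symmetric. If $Z=1$, its value of $L$ is at most $\lambda_0$, by Lemma 3.3(b). In both cases Lemma 3.3(a) gives the claim.

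(b) For the laws in Lemma 3.1 we have $L(P),L(Q)\ge\lambda_0-2\tau$ and $L(W)\le\lambda+\tau$. Lemma 3.3(c) gives $MJ(P,Q)\ge\lambda_0-\lambda-4\tau$. Also $2NJ\ge nJ-(k+1)$. Adding the two values of $\zeta$, we bound the probability by

$$2n^{2+2/\delta}e^{k+1+4\tau n/M}\cdot e^{-n(\lambda_0-\lambda)/M}.$$

The factor before the dot is at most $e^{n/M}$ for $n\ge n_0$.

(c) Consider the $k$ blocks, the two halves and the pilot. Each is a random subsample of size at least $k$. By Hoeffding's inequality for sampling without replacement [9], its distribution function at a given point differs from that of $H_x$ by more than $\delta/2$ with probability at most $2e^{-k\delta^2/2}$. Hence all $k+3$ empirical laws are within $\delta/2$ of $H_x$, except with probability at most $2n(k+3)e^{-k\delta^2/2}\le1/n$.

On this event $|\lambda_0-\lambda|\le\tau$, and any two of the subsamples are alike. No two are opposite. Otherwise $H_x$ would be within $2\delta$ of one of its reflections, hence within $\delta$ of $\mathcal S$, and this would give $\lambda\le\tau$. So $Z=1$ and $m=0$.

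After a sign change, any two blocks that received different signs are opposite. Therefore

$$\bar m\ge\tfrac12\Big(k-E\Big|\sum_j\varepsilon_j\Big|\Big)\ge\tfrac12(k-\sqrt k)\ge 2k/M,$$

and so $\chi=0$. $\square$

**Theorem 3.5.** *For every $n$ and every $x$, the function $q_x$ is a probability density. Under every $F\in\mathcal S$, the statistic $p_n$ is exactly uniform on $(0,1]$.*

**Proof.** Let $n\ge n_0$. By (3), $r$ has integral one. We first prove that $q_x\ge0$, in two cases.

*Case $\lambda\le1$.* By (6), $w_{\lambda_j}=1$ for $1\le j\le k$. By (2) and (3), the first two terms of (4) add up to at least

$$1-(1-2/M)\chi\ge2/M-1/n.$$

Both $v_{\lambda_0}$ and $w_{\lambda_0}$ are bounded by $\max\{1,e^{n(\lambda_0-2)/M}\}$. By Lemma 3.4(b), the conditional probability of $Z\ne0$ is at most the reciprocal of this number. So the average of the third term is at least $-1/M$, and $q_x\ge1/M-1/n\ge0$.

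*Case $\lambda>1$.* By Lemma 3.4(a), $Z\ge0$ for every permutation. Put $\ell=\lfloor\lambda\rfloor$ and $e^*=\sum_{l=\ell-1}^{\ell+4}e_l$. The definitions of $w_s$ and $v_s$ give

$$|w_s-w_\lambda|\le\tau e^*\quad\text{and}\quad v_s\ge e^*/10\qquad\text{whenever }|s-\lambda|\le\tau .$$

Lemma 3.4(c) and (2) give $E_\omega\chi\le2/n$. Using (3), (6) and Lemma 3.4(c) again, we find

$$E_\omega\sum_j\psi_jw_{\lambda_j}\ge\Big(1-\frac2n\Big)w_\lambda-M\tau e^*,\qquad E_\omega[Zv_{\lambda_0}]\ge\Big(1-\frac1n\Big)\frac{e^*}{10}.$$

To bound $E_\omega[Zw_{\lambda_0}]$ from above, we split it according to the value of $\lambda_0$.

- The event $|\lambda_0-\lambda|\le\tau$ contributes at most $w_\lambda+\tau e^*$.
- The event $|\lambda_0-\lambda|>\tau$, $\lambda_0\le\ell+4$ has probability at most $1/n$. On it, $Z=1$ implies $\lambda_0>\ell-1$, and hence $w_{\lambda_0}\le e^*$. It contributes at most $e^*/n$.
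- Suppose that $\lambda_0>\ell+4$. For $l\ge\ell+4$ we have $e_l\le e^{n(l-\ell-4)/M}e_{\ell+4}$. Therefore $w_{\lambda_0}\le e^{n(\lambda_0-\lambda-2)/M}e^*$. By Lemma 3.4(b), this event contributes at most $e^{-n/M}e^*$.

The first term of (4) is nonnegative, so

$$q_x\ge\Big(1-\frac2n-\frac1M\Big)w_\lambda+\frac1M\Big(\frac{1-1/n}{10}-M^2\tau-\tau-\frac1n-e^{-n/M}\Big)e^*.$$

Since $M^2\tau=1/M$, both coefficients are positive for $n\ge n_0$.

*Uniformity.* Under $F\in\mathcal S$, the density of $p_n$ is $E_Fr(X)$. Reflecting block $j$ changes the sign of $\psi_j$ and leaves $\lambda_j$ unchanged. Reflecting the second half changes the sign of $Z$ and leaves $\lambda_0$ unchanged. So the last two terms of (4) have mean zero.

The functions $\chi$ and $\chi\pi$ are invariant under separate shifts of the blocks. Up to such shifts, $\varepsilon X$ has the law of $X$. Thus $E_F\chi=1$ by (2), and it remains to show that $E_\varepsilon(\chi\pi)(\varepsilon x)=1$.

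Group the sign vectors by the value of $V(\varepsilon x)$. A group of total $\chi$-weight $c>0$ contributes $c$ times the uniform density on an interval of length $c$. These intervals partition $(0,1]$, which proves the identity. The same argument covers $n<n_0$. $\square$

## 4 Exact slopes and error exponents

**Lemma 4.1.** *The functional $K$ is weakly lower semicontinuous. If $K(Q)<\log2$, then $K(Q)=J(Q,Q^\mu)$ for some $\mu$. In particular, $K(Q)=0$ only if $Q\in\mathcal S$.*

**Proof.** Let $Q_i\to Q$ weakly, and choose $\mu_i$ with $J(Q_i,Q_i^{\mu_i})\le K(Q_i)+1/i$. Along a subsequence with $\mu_i\to\mu\in\mathbb R$, the lower limit of these divergences is at least $J(Q,Q^\mu)$. Along a subsequence with $|\mu_i|\to\infty$, tightness makes the two laws asymptotically singular, so the divergences tend to $\log2$. This proves semicontinuity. Taking $Q_i=Q$ proves attainment. $\square$

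The following bounds are classical in form [1, 10, 16]. We include the proof to cover arbitrary $G$.

**Theorem 4.2.** *Let $G$ be any law.*

*(a) If p-values $\tilde p_n$ are valid under all of $\mathcal S$, then $\limsup(-n^{-1}\log\tilde p_n)\le K(G)$ almost surely under $G$.*

*(b) Suppose that*

$$\limsup\alpha_n<1,\qquad-n^{-1}\log\alpha_n\to a\in[0,\log2).\tag{7}$$

*Then any tests $\phi_n$ of level $\alpha_n$ satisfy $\limsup\big(-n^{-1}\log E_G(1-\phi_n)\big)\le B(a,G)$.*

**Proof.** (a) Take $F\in\mathcal S$ and $D(G|F)<c<c'$. Consider the event that $\tilde p_n\le e^{-nc'}$ while the log-likelihood ratio of $G$ to $F$ is at most $nc$. Its probability under $G$ is at most $e^{-n(c'-c)}$. The Borel–Cantelli lemma and the strong law give the claim.

(b) The same change of measure shows that, for any tests and any laws $Q,F$,

$$E_Q\phi_n\le e^{nc}E_F\phi_n+o(1)\qquad\text{whenever }D(Q|F)<c.\tag{8}$$

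Let $K(Q)\le a$ and $D(Q|G)<\infty$. If $a=0$, then $Q\in\mathcal S$. If $K(Q)<a$, then (8) gives $E_Q\phi_n\to0$. In both cases $\liminf E_Q(1-\phi_n)>0$. Applying (8) to $1-\phi_n$, with $G$ in place of $F$, bounds the exponent by $D(Q|G)$.

If $K(Q)=a>0$, choose $\mu$ with $J(Q,Q^\mu)=a<\log2$. Then $Q\wedge Q^\mu$ is nonzero. Its normalization $F_0$ is symmetric around $\mu$ and is bounded by a multiple of $Q$, so $D(F_0|G)<\infty$. For $Q_t=(1-t)Q+tF_0$, convexity gives $K(Q_t)\le(1-t)a$ and $\limsup_{t\downarrow0}D(Q_t|G)\le D(Q|G)$. Apply the previous case to $Q_t$. $\square$

To show that $p_n$ attains these bounds, we use Sanov's theorem [6, Section 6.2]. The sets $\{Q:D(Q|G)\le b\}$ are weakly compact. For a weakly closed set $C$,

$$\limsup n^{-1}\log P_G\{H_X\in C\}\le-\inf_{Q\in C}D(Q|G).$$

**Lemma 4.3.** *Let $H$ be the empirical law of $n'$ observations from $G$, where $n'\to\infty$ with $n$. If $a_n\to a\ge0$ and $0\le b<B(a,G)$, then for all large $n$,*

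$$P_G\{L(H)\le Ma_n\}\le e^{-n'b}.$$

**Proof.** Take $b<b'<B(a,G)$ and put $\Gamma=\{Q:D(Q|G)\le b'\}$. On this compact set $K>a$. By Lemma 4.1, there is $\gamma>0$ such that $K>a+\gamma$ at all laws within Lévy distance $2\gamma$ of $\Gamma$.

The Lévy distance does not exceed $\|\cdot\|$. So if $H$ is within Lévy distance $\gamma$ of $\Gamma$, then

$$L(H)\ge\min\{M(a+\gamma),\,\rho(\gamma)\}.$$

Since $\rho(\gamma)/M\to\infty$, this exceeds $Ma_n$ for large $n$. Now apply Sanov's theorem to the closed set of laws at distance at least $\gamma$ from $\Gamma$. $\square$

**Lemma 4.4.** *For every $G$, $\ \limsup n^{-1}\log E_G\chi\le-B(0,G)$.*

**Proof.** Fix $0<b<B(0,G)$ and $0<\gamma<1/2$; if $B(0,G)=0$, the claim follows from (2). Write $X_i=G^{-1}(U_i)$ with independent uniform variables $U_i$. Put $h=2/\delta$ and $\nu=2^{Mh}$, and divide $(0,1]$ into $\nu$ equal intervals.

Call a block *spread* if no interval contains more than $k/h$ of its variables $U_i$. A block fails to be spread with probability at most

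$$\nu\,2^k\nu^{-k/h}=\nu\,2^{-(M-1)k}.$$

So the probability that more than $\gamma k$ blocks fail is at most $2^k(\nu2^{-(M-1)k})^{\gamma k}$. This decreases faster than any exponential in $n$, and we may discard the event.

Let $\hat U$ be the empirical distribution function of the variables $U_i$ in a spread block. Define the *type* of the block as the sequence $(\lfloor h\hat U(i/\nu)\rfloor)_{0\le i\le\nu}$. For two spread blocks of one type, the functions $\hat U$ are within $2/h=\delta$ of each other, so the blocks are alike.

The sequences are nondecreasing, so the number of types is at most $\nu^h=2^{4M/\delta^2}$. This is $n^{o(1)}$, because $\delta^{-3}\le\log n$ and $M\delta\to0$.

Let $k_c$ be the number of spread blocks of type $c$. Pair blocks of one type that receive different signs. By the Cauchy–Schwarz inequality,

$$\bar m\ge\tfrac12\sum_c\big(k_c-\sqrt{k_c}\big)\ge\tfrac12(1-\gamma)k-\tfrac12\sqrt{\nu^hk}=\tfrac12(1-\gamma)k-o(k).$$

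If $\chi>0$, then $m>\bar m-2k/M$. Hence, for large $n$, there are $d=\lceil(1-2\gamma)k/2\rceil$ disjoint pairs of opposite blocks.

The pooled empirical law of two opposite blocks is within $\delta$ of $\mathcal S$, so its value of $L$ is at most $\tau$. By Lemma 4.3 with $n'=2k$ and $a=0$, a given pair is opposite with probability at most $e^{-2kb}$.

Disjoint pairs are independent, and there are at most $k^k$ systems of $d$ disjoint pairs. The probability that some system consists of opposite pairs is therefore at most

$$k^ke^{-2kbd}\le e^{-(1-2\gamma)bn+o(n)}.$$

Since $\chi\le2$, the lemma follows on letting $\gamma\downarrow0$ and $b\uparrow B(0,G)$. $\square$

We can now prove the main result.

**Theorem 4.5.** *Let $G$ be any law on $\mathbb R$. For all levels $\alpha_n$ satisfying (7),*

$$\lim_{n\to\infty}-\frac1n\log P_G\{p_n>\alpha_n\}=B(a,G).$$

*Moreover, $-\frac2n\log p_n\to2K(G)$ almost surely under $G$.*

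**Proof.** Put $\ell=\lfloor\lambda\rfloor$. By (6) and Lemma 3.4(a), the last two terms of (4) involve only densities $e_l$ with $l\ge\ell-5$, for every permutation. These densities vanish to the right of $\beta_{\ell-5}\le e^{-n(\lambda-13)/M}$. The first term is nonnegative and has integral $\chi$. Therefore

$$P\{p_n>e^{-n(\lambda-13)/M}\mid X=x\}\le E_\omega\chi(\omega x).$$

With $a_n=13/M-n^{-1}\log\alpha_n$, this gives

$$P_G\{p_n>\alpha_n\}\le P_G\{L(H_X)\le Ma_n\}+E_G\chi .$$

Since $B(0,G)\ge B(a,G)$, Lemmas 4.3 and 4.4 show that the exponent is at least $B(a,G)$. Theorem 4.2(b) gives equality.

Now let $0<a<K(G)$. Then $B(a,G)>0$, by Pinsker's inequality and Lemma 4.1. So the probabilities $P_G\{p_n>e^{-na}\}$ are summable. The Borel–Cantelli lemma and Theorem 4.2(a) give the second assertion. $\square$

**Theorem 4.6.** *For every $G$, $\ -\frac2n\log p_n^\circ\to2K(G)$ in probability under $G$.*

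**Proof.** By Theorem 4.2(a), it suffices to show that $P_G\{p_n^\circ\le e^{-na}\}\to1$ for $0<a<K(G)$. Here $\delta=n^{-1/5}$, so $k\delta^2\to\infty$. With probability tending to one, the empirical laws of the halves and of the pilot are within $\delta/2$ of $G$.

Fix $a<a'<K(G)$. On this event, Lemma 4.1 gives $\kappa(y)>a'$ for large $n$, and hence $\beta(y)\le e^{-na}$. Each half and the pilot are alike. They cannot also be opposite, because that would force $\kappa(y)=0$. Thus $Z=1$, and the claim follows from (5). $\square$

## 5 Comparison with other tests

### 5.1 Close alternatives

Let $\{G_\theta:\theta\ge0\}$ be differentiable in quadratic mean at zero, with score $\xi$. Suppose that $F=G_0$ has a symmetric, absolutely continuous density $f$ with finite Fisher information for location. We may take its center to be zero.

Let $\mathcal O\subset L^2(F)$ be the space of odd functions orthogonal to $f'/f$. Let $\varphi^*$ be the projection of $\xi$ onto $\mathcal O$, and assume that $I^*=E_F\varphi^{*2}>0$.

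**Theorem 5.1.** *The statistics $T_k$ can be chosen so that, under $F$,*

$$p_n=1-\Phi\Big(\frac1{\sqrt{nI^*}}\sum_{i=1}^n\varphi^*(X_i)\Big)+o_P(1).\tag{9}$$

*For $t>0$, the power of the test $\{p_n\le\alpha\}$ at $\theta=t/\sqrt n$ then tends to $\Phi(\Phi^{-1}(\alpha)+t\sqrt{I^*})$. No tests of level $\alpha$ have a larger upper limit of power.*

**Proof.** Write $S_k(\varphi)=k^{-1/2}\sum_{i\le k}\varphi(X_i)$. Smooth, compactly supported odd functions are dense among the odd functions in $L^2(F)$. Since $\mathcal O$ is the kernel of one continuous linear functional on that space, those that belong to $\mathcal O$ are dense in $\mathcal O$. For such a function $\varphi$, integration by parts gives $E_F\varphi'=0$.

Let $\hat\mu$ solve $\sum_{i\le k}\tanh(X_i-\hat\mu)=0$, so that $\hat\mu=O_P(k^{-1/2})$. The statistic $k^{-1/2}\sum_{i\le k}\varphi(X_i-\hat\mu)$ is shift-invariant and odd. By Taylor's formula, it equals $S_k(\varphi)+o_P(1)$.

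Truncate this statistic at $\pm c$. The upper limit of its $L^2$ distance from $S_k(\varphi)$ tends to zero as $c\to\infty$. Letting also $\varphi\to\varphi^*$, a diagonal choice gives shift-invariant odd statistics $T_k$ with

$$E_F\big(T_k-S_k(\varphi^*)\big)^2\to0 .$$

The remainders in different blocks are independent and centered. Hence $V/\sqrt k=S_n(\varphi^*)+o_P(1)$.

The variables $T_k^2$ are uniformly integrable. So the average of the squared block values tends to $I^*$ in probability, and their maximum is $o_P(k)$. By Lindeberg's theorem, the conditional law of $V(\varepsilon X)/\sqrt{kI^*}$ given $X$ tends to the standard normal law, in probability. By (2), $E_\varepsilon|\chi(\varepsilon X)-1|\le2/n$. It follows that both $t^-$ and $t^+$ have the expansion (9).

By Lemma 3.3(a), $P_F\{\lambda>1\}\le P_F\{\|H_X-F\|>\delta\}\to0$. When $\lambda\le1$, formula (4) gives

$$\int_0^1|r-\chi\pi|\le4\chi/M+|1-\chi|+2/M,$$

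and the right side has expectation tending to zero. Since $\pi$ is supported on $(t^-,t^+]$ and the leading term of (9) is permutation invariant, (9) follows. Le Cam's third lemma [20] gives the limiting power.

For the upper bound, write $\xi-\varphi^*=\xi_e-c_0f'/f$, with $\xi_e$ even. Let $F_\theta$ be the law with density proportional to $f\,(1+\tanh(\theta\xi_e))$, shifted by $c_0\theta$. This path lies in $\mathcal S$ and is differentiable in quadratic mean, with score $\xi-\varphi^*$.

At $\theta=t/\sqrt n$, the log-likelihood ratio of $G_\theta^n$ to $F_\theta^n$ is asymptotically normal under both laws, with variance $t^2I^*$ and means $\pm t^2I^*/2$ [20, Chapters 6 and 7]. The Neyman–Pearson lemma gives the bound. $\square$

The Fernández–Steel and contamination alternatives considered in [14] have scores $|x|f'(x)/f(x)$ and $f(x-1)/f(x)-1$. Direct integration gives the following values of $I^*$.

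| | normal | logistic | Cauchy |
|---|---|---|---|
| Fernández–Steel | $3-8/\pi\approx0.454$ | $0.532$ | $3/2-8/\pi^2\approx0.689$ |
| contamination | $\sinh1-1\approx0.175$ | $0.005$ | $11/200=0.055$ |

For comparison, the $\sqrt{b_1}$ test is among the best in [14] at the normal law. Its local indices there are $4/(3\pi)$ and $1/6$, about 94% and 95% of these bounds.

### 5.2 Discussion

Theorem 4.5 covers the three classical large-deviation criteria.

- **Bahadur.** The exact slope is $2\inf_\mu J(G,G^\mu)$.
- **Hodges–Lehmann.** At a fixed level, the type II error exponent is
$$B(0,G)=-\log\sup_\mu\int\sqrt{dG\,dG^\mu}.$$
Indeed, for $F=F^\mu$ we have $D(F|G)=\frac12D(F|G)+\frac12D(F|G^\mu)$, which is minimized by the law proportional to $\sqrt{dG\,dG^\mu}$.
- **Chernoff.** With the best choice of level, the larger of the two error probabilities has exponent $\sup_{0\le a<\log2}\min\{a,B(a,G)\}$.

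By Theorem 4.2, none of these values can be improved, even by a conservative test designed for the particular $G$. This includes the skew-normal and skew-Cauchy laws, which were left out of the local comparison in [14]. If $G$ has a density, the null laws needed in Theorem 4.2 can be chosen to have densities too. So the optimality does not depend on admitting discrete null laws.

These results establish what is attainable, and they do not yet give a practical procedure. The constant $n_0$ is enormous, the convergence is very slow, and both statistics involve an average over permutations. The statistic $p_n^\circ$ has a single formula for all $n\ge3$, but its power guarantee is also asymptotic. We do not know whether one test can be exactly unbiased and also attain the whole curve $B(\cdot,G)$ for every $G$.

## References

1. R. R. Bahadur. *Some Limit Theorems in Statistics*. SIAM, 1971.
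2. D. Cassart, M. Hallin, D. Paindaveine. Optimal detection of Fechner-asymmetry. *J. Statist. Plann. Inference* 138, 2008.
3. D. Cassart, M. Hallin, D. Paindaveine. A class of optimal tests for symmetry based on local Edgeworth approximations. *Bernoulli* 17, 2011.
4. C. E. Davis, D. Quade. U-statistics for skewness or symmetry. *Comm. Statist. Theory Methods* 7, 1978.
5. R. Degenne, G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.
6. A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
7. M. Ekström, S. R. Jammalamadaka. An asymptotically distribution-free test of symmetry. *J. Statist. Plann. Inference* 137, 2007.
8. H. He, G. Cheng. Asymptotically lossless exact and pivotal e-values. arXiv:2609.27923, 2026.
9. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
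10. W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* 36, 1965.
11. W. Hoeffding. Some incomplete and boundedly complete families of distributions. *Ann. Statist.* 5, 1977.
12. T. Inglot, A. Janic. Data driven tests for univariate symmetry about an unknown median. *Probab. Math. Statist.* 34, 2014.
13. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.
14. B. Milošević, M. Obradović. Comparison of efficiencies of some symmetry tests around an unknown center. arXiv:1710.10261, 2017.
15. Ya. Yu. Nikitin. *Asymptotic Efficiency of Nonparametric Tests*. Cambridge University Press, 1995.
16. M. Raghavachari. On a theorem of Bahadur on the rate of convergence of test statistics. *Ann. Math. Statist.* 41, 1970.
17. A. Ramdas. Log-optimal two-sample testing by betting. arXiv:2611.19062, 2026.
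18. R. H. Randles, M. A. Fligner, G. E. Policello, D. A. Wolfe. An asymptotically distribution-free test for symmetry versus asymmetry. *J. Amer. Statist. Assoc.* 75, 1980.
19. E. F. Schuster, J. A. Narvarte. A new nonparametric estimator of the center of a symmetric distribution. *Ann. Statist.* 1, 1973.
20. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
21. O. Zeitouni, M. Gutman. On universal hypotheses testing via large deviations. *IEEE Trans. Inform. Theory* 37, 1991.
22. Z. Zhang, A. Ramdas, R. Wang. On the existence of powerful p-values and e-values for composite hypotheses. *Ann. Statist.* 52, 2024.
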